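\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Distributed Link Scheduling within a Factor $n^{o(1)}$ of Optimal\\ in Radio Networks with Long Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed scheduling and routing in undirected radio networks of arbitrary topology, without collision detection.
Each node knows its neighbors and the number~$n$ of nodes.
Local computation and the length of control messages are unrestricted, but control messages collide like all others.
We give a randomized algorithm that delivers any set of one-hop packets, each initially known only to its sender.
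With high probability, its time is within a factor $\gamma=2^{\cO(\sqrt{\log n\log\log n})}$ of the best centralized schedule for this very set.
The factor does not depend on degrees, diameter, or the amount of interference.
For adversarial traffic on prescribed paths of at most~$L$ links, we obtain a routing algorithm that competes with offline schedules slowed down by the factor~$\gamma L$.
Whenever such a schedule has packet latency~$\ell$, the algorithm is stable and delivers each packet within $\ell+\gamma L$ rounds with high probability.
\end{abstract}

\section{Introduction}

The nodes of a radio network have to agree on a schedule of transmissions over the same medium that they are trying to schedule.
A central planner who sees all pending packets needs only to color their conflict graph.
We ask how much time is lost when there is no such planner.

Two general methods are available.
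The nodes may gossip until everyone knows all the packets, which takes at least $n-1$ rounds in some networks, even with long messages.
They may also transmit at random, which takes time proportional to the amount of interference.
Either method can spend $\Omega(n)$ rounds on packets that a planner delivers in two.
We show that, with long messages, the loss can be made $n^{o(1)}$ in every network and for every set of one-hop packets.

\paragraph{Related work.}
Adversarial models of traffic originate with Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}.
Our starting point is the work of Chlebus et al.~\cite{CCGJK} on radio networks.
They showed that the optimal time to deliver one-hop packets is the chromatic number of the conflict graph.
For traffic of injection rate~$\rho$ and burstiness~$b$ on paths of at most $L$ links, they proved that stability is impossible in some networks when $\rho L>1$.
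They also proposed a deterministic algorithm that gossips and colors, with a stated latency bound of $\cO\bigl(\frac{n\log^4n+bL}{1-\rho L}\bigr)$.
Cholvi et al.~\cite{CGJK} avoided gossiping, at injection rates inversely proportional to the maximum degree of the conflict graph of all links.
Kesselheim~\cite{Kes} converted static algorithms into dynamic ones for traffic bounded by a linear measure of interference.

In the geometric SINR model, interference is closely tied to the optimal schedule length.
Kesselheim and V\"ocking~\cite{KV} and Halld\'orsson and Mitra~\cite{HM} used this to obtain distributed approximations with ratios $\cO(\log^2n)$ and $\cO(\log n)$, respectively.
General radio networks have no such tie.
The max-weight policy of Tassiulas and Ephremides~\cite{TE} has optimal throughput, but it is centralized.
Its distributed counterparts use gossiping~\cite{MSZ}, are designed for primary interference~\cite{SBS}, or compete with maximal schedules~\cite{GLS}.
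We know of no earlier distributed algorithm for general radio networks whose total time, coordination included, is within a factor $n^{1-\Omega(1)}$ of optimal, even with unrestricted messages and computation.

\paragraph{Our results.}
We assume that nodes know $n$ and their neighbors, use private random bits, and are unrestricted in local computation and in the length of control messages.
Theorem~\ref{thm:static} gives an algorithm that delivers any set of one-hop packets within $\gamma=2^{\cO(\sqrt{\log n\log\log n})}$ times the optimal number of rounds, with high probability.
Theorem~\ref{thm:dynamic} concerns adversaries restricted only by the chromatic number of the traffic they inject.
When $\rho L\le1/\gamma$, our routing algorithm is stable in every execution, and each packet has latency at most $\gamma bL$ with high probability.
Thus the additive term of order~$n$ disappears from the latency, at the price of a factor $n^{o(1)}$ in the injection rate.

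\paragraph{Methods.}
We deliver a random sample of the packets recursively, color the sample, and let a few colored packets steer all the others.
The obstacle is that the sample cannot be collected at one node.
We get around it by treating conflicts in two ways.
Dense conflicts can be removed using few bits of information.
Sparse conflicts can themselves be used as communication channels, along which the conflicting parties pool their knowledge.

Several ingredients come from earlier work.
Extending a coloring from a sample goes back to Goldreich et al.~\cite{GGR} and is related to the containers of Kleitman and Winston~\cite{KW}.
Coloring from randomly ordered input has recently been studied for streams~\cite{ASY} and online~\cite{YY}, where a single processor sees the input.
Our union bounds over short descriptions follow Occam's razor~\cite{BEHW} and filtering~\cite{LMSV}.
Linking parties that are still far apart is an idea from gossip algorithms~\cite{Hae} and parallel greedy spanners~\cite{HHT}, and we analyze it by the entropy potential of~\cite{KKOV}.
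Letting receivers silence their neighbors resembles the clear-to-send rule of~\cite{Karn}.

\section{Networks and Traffic}

A network is a connected undirected graph on $n$ nodes named $1,\ldots,n$.
We write $N[v]$ for the set consisting of $v$ and its neighbors.
Node $v$ knows $n$, its own name, and $N[v]$.
(Neighborhoods can be learned once and for all in $n$ rounds.)

Time is divided into synchronous \emph{rounds}, and all nodes start together.
A node \emph{hears} a message when it is not transmitting and exactly one of its neighbors is.
A collision cannot be told from silence.
A message carries at most one packet and any number of control bits.
There is no other means of communication.

\subsection{Conflicts and link scheduling}

A \emph{request} $e$ asks to move one packet from a \emph{sender} $s(e)$ to an adjacent \emph{receiver} $r(e)$.
These two nodes are its \emph{endpoints}, and initially only the sender knows about~$e$.
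Different requests may have the same endpoints.
A request $f$ \emph{hits} a request $e\ne f$ if $s(f)\in N[r(e)]$.
Two requests \emph{conflict} if one of them hits the other.
The description of a request includes a unique name and the neighborhood of its sender.
So a node that knows two requests can tell whether one hits the other.

A coloring of requests is \emph{proper} if conflicting requests get different colors.
Let $\chi(A)$ be the least number of colors in a proper coloring of a set~$A$.
Requests can be served in one round exactly when no two of them conflict.
Hence $\chi(A)$ is the length of an optimal centralized schedule for~$A$, as observed in~\cite{CCGJK}.

\subsection{Adversaries}

A \emph{tour} is a packet together with its injection round and a simple path that it has to follow.
Its \emph{latency} is the time from injection to delivery.
An execution is \emph{stable} if the number of queued packets stays bounded.

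An adversary has \emph{conflict type} $(\rho,b,L)$, where $b\ge1$, if it obeys two rules.
First, each path has at most $L$ links.
Second, for each interval of $t$ rounds, any set $A$ of requests formed by taking at most one link from each tour injected in the interval satisfies
\[
\chi(A)\le\rho t+b .
\]
The adversary may observe the past of the execution.

The adversaries of~\cite{CCGJK} are restricted by \emph{load} instead.
For each node $v$, at most $\rho t+b$ tours injected in $t$ consecutive rounds may have a link whose receiver is in $N[v]$.
Such an adversary has conflict type $(2\rho,2b,L)$.
Indeed, each request in $A$ then hits at most $\rho t+b-1$ others, so every subgraph of the conflict graph has average degree at most $2(\rho t+b-1)$, and greedy coloring applies.

The converse fails.
Take two sets of $n/4$ links, all disjoint, and join every sender in each set to all the receivers in the other set.
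These links have chromatic number~$2$ and load above $n/4$.
In a clique the two restrictions coincide, so the instability result of~\cite{CCGJK} for $\rho L>1$ applies to conflict types too.

\section{Basic Tools}
\label{sec:tools}

In Sections~\ref{sec:tools}--\ref{sec:connect}, all requests belong to a fixed set $A$, and the nodes know an integer $k\le4n^2$ with $\chi(A)\le k$.
Requests with a common sender conflict, so $|A|\le4n^3$.
We write $\log$ for the binary logarithm and put
\[
\lambda=\lceil C\log n\rceil,\qquad \beta=2^{\lceil\sqrt{\log n\log\log n}\,\rceil},
\]
where $C$ is a large constant.
We assume that $n$ is large, so that fixed powers of $\lambda$ are much smaller than~$\beta$, and fixed powers of $\beta$ are much smaller than~$n$.

An event holds \emph{with high probability} (whp) if it fails with probability $n^{-\Omega(C)}$.
We use polynomially many such events, with an exponent independent of $C$, so whp they all hold.
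Every procedure follows a timetable determined by its numerical parameters, uses fresh random bits, and bases its decisions only on its stated input.
A sampling probability above $1$ is treated as~$1$.

Our two main recursions have a parameter $m\le8n^3$, which is a power of~$2$.
A call with parameter~$m$ makes $\lambda^{\cO(1)}$ calls with parameter $2m/\beta$ and one call with parameter $m/2$.
Calls of the first kind are nested to depth $d=\cO(\log n/\log\beta)$, and a chain of calls of the second kind has length at most~$\lambda$.
The total number of calls is therefore
\begin{equation}
\label{eq:calls}
\lambda^{\cO(d)}=\beta^{\cO(1)} .
\end{equation}

\subsection{Sampling}

By a \emph{random sum} we mean a sum of independent random variables with values in $[0,1]$.
By the Chernoff bound, a random sum with expectation at most $\mu$, where $\mu\ge\lambda$, is at most $2\mu$ whp.
We use this without further mention.

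\begin{lemma}
\label{lem:sample}
Let $\mathcal Y$ be a fixed finite family of random sums.
Whp every $Y\in\mathcal Y$ satisfies
\[
\E Y\le 2Y+8\ln|\mathcal Y|+\lambda .
\]
\end{lemma}

\begin{proof}
If $\E Y>8\ln|\mathcal Y|+\lambda$, then $\Pr[Y<\E Y/2]\le e^{-\E Y/8}\le e^{-\lambda/8}/|\mathcal Y|$.
Apply the union bound.
\end{proof}

In particular, suppose that items are sampled independently and a family $\mathcal F$ of sets is fixed.
Whp, in each set of $\mathcal F$ that the sample misses, the sampling probabilities add up to at most $8\ln|\mathcal F|+\lambda$.
For polynomially many sets we apply this to each set separately, and get the bound~$\lambda$.
Truncating probabilities at $1$ does not affect this statement, since a missed set contains no truncated item.

\subsection{Channels and scans}

A \emph{channel} from $u$ to $v$ is a past round in which $v$ heard~$u$.
A node has a trivial channel to itself.
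To \emph{replay} a round, the nodes that transmitted in it transmit again, with new messages.
All channels of the round then work again.

A message may be \emph{addressed} to one neighbor.
In the next round, exactly those nodes that heard a message addressed to them transmit an acknowledgment.
Acknowledgments always succeed, as in~\cite{BII}.
To see this, let $u$ be a transmitter of the first round.
It listens in the second round.
Any acknowledging neighbor of $u$ must have heard $u$, so it is the addressee of~$u$.

Nodes communicate by placing pieces of data called \emph{tokens}.
A token is \emph{near} $v$ if it is placed at a node of $N[v]$.
There are polynomially many tokens, and each has an independent uniform \emph{priority} in $[0,1]$, for which $\cO(\lambda)$ bits suffice.
The following is a variant of the decay protocol of~\cite{BGI}.

\begin{lemma}
\label{lem:scan}
Let $D\ge\lambda$.
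In $\cO(D\lambda^2)$ rounds, whp every node $v$ learns the $D$ tokens of smallest priority near it, or all of them if there are fewer.
Each such token yields a channel from its holder to $v$, and also a reverse channel if it is addressed to~$v$.
If there are $x$ tokens near $v$, then $v$ also obtains an estimate between $x$ and $2x$.
\end{lemma}

\begin{proof}
For each $i=0,\ldots,\lambda$, repeat the following $16D\lambda$ times.
Every token of priority at most $2^{-i}$ is activated with probability $1/(16D)$.
A node with activated tokens transmits one of them, and a round of acknowledgments follows.

If $x\le4D$, consider $i=0$.
Otherwise consider the $i$ with $2D<x2^{-i}\le4D$, for which whp between $D$ and $8D$ tokens near $v$ take part.
In either case, each participating token near $v$ is the only activated one near $v$ with probability at least $1/(32D)$ per repetition.
So whp $v$ learns them all.

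If $x<\lambda$, then $v$ knows $x$.
Otherwise let $z$ be the $\lambda$th smallest priority near~$v$.
By the Chernoff bound, whp $2\lambda/(3x)\le z\le4\lambda/(3x)$, so $4\lambda/(3z)$ is the required estimate.
\end{proof}

Tokens will have colors from a set $[K]=\{1,\ldots,K\}$, where $K\le k\beta^{\cO(1)}$.
A \emph{scan} runs this protocol separately for each color, with $D=\beta^{16}$.
It takes at most $K\beta^{17}$ rounds.
Every placement of tokens below is followed by a scan.

\section{Coloring by Teams}
\label{sec:color}

This section shows how to color requests whose endpoints can already talk to each other.
Let a set of requests be partitioned into \emph{teams}.
A \emph{meeting} of the teams is a fixed sequence of replayed rounds, with every node forwarding all it has heard, in which each endpoint of each team reaches all the other endpoints of that team.
By holding meetings, a team can act as one party that knows all its requests and the conflicts among them.

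\subsection{Separating groups}

Suppose that at most $m$ teams, where $m\ge\beta^4$, are partitioned into \emph{groups}, and that the groups can hold meetings too.
A request $e$ in a team $T$ has \emph{weight} $w(e)=1/|T|$.
It also has a \emph{list} $\Lambda(e)\subseteq[K]$.
A \emph{pair} $(e,c)$ has weight $w(e)$, and it is \emph{listed} if $c\in\Lambda(e)$.
Two pairs \emph{conflict} if they have the same color and their requests conflict.
A listed pair is \emph{exposed} if it conflicts with a listed pair of another group.

A set $X$ of pairs is \emph{shown} by two scans followed by a meeting.
In the first scan, each $(f,c)\in X$ places a token of color $c$ at $s(f)$, and each pair $(e,c)$ reads the result at $r(e)$.
In the second scan, senders and receivers exchange their roles.
Apart from its own, the tokens near the reading endpoints of $(e,c)$ come from exactly those members of $X$ that conflict with it.

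Groups have distinct $\lambda$-bit names, inherited from their requests.
To show $X$ \emph{across groups}, we show it once for each bit position and each bit value.
The groups that have this value in this position place tokens, and the other groups read.
Every group then reads every other group at least once, and it never reads itself.
In particular, exposed pairs can be recognized.

Procedure \textsc{Separate} has $\lambda$ stages, with $M=mK,\,mK/2,\,mK/4,\ldots$ in turn.
A stage sets $\eta=m/(\beta^3M)$ and performs these steps:
\begin{enumerate}
\item
Each exposed pair $(e,c)$ becomes a \emph{decoy} with probability $\eta w(e)$.
Decoys are shown, and every listed pair that conflicts with a decoy is deleted.
\item
Each pair $(e,c)$ that was exposed in step~1 and is still listed becomes a \emph{probe} with probability $\beta^4\eta w(e)$.
Define a multigraph $H$ on the teams.
It has one edge for each probe and each listed pair of another group that conflicts with this probe, and the edge joins their teams.
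\item
A maximal matching of $H$ is computed.
The matched teams delete all their pairs.
\end{enumerate}

\begin{lemma}
\label{lem:separate}
\textsc{Separate} can be executed with $\lambda^{\cO(1)}$ scans and meetings of groups so that the following hold whp.
There are at most $2\lambda m/\beta^3$ decoys in total, and no pair is exposed at the end.
The edges chosen in all stages form a matching, and each of them has channels in both directions between its two teams.
\end{lemma}

\begin{proof}
We show by induction that the exposed pairs have total weight at most $M$ when a stage begins.
This is clear for the first stage.
It implies that a stage has at most $2\eta M=2m/\beta^3$ decoys.

Consider a pair that survives step~1.
The exposed pairs conflicting with it included no decoy, so their weight is at most $\lambda/\eta$ by Lemma~\ref{lem:sample}.
Hence it conflicts with at most $2\lambda\beta^4\le\beta^5$ probes, and it learns all of them when the probes are shown.

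For step~3 we use Luby's algorithm~\cite{Luby}.
In each iteration, the edges between unmatched teams get fresh random priorities, and an edge is chosen if it is the smallest at both ends.
Whp the matching is maximal after $\lambda$ iterations.

To execute an iteration, first show the probes of unmatched teams.
Each listed pair of an unmatched team draws the priorities of its at most $\beta^5$ edges to these probes, and makes one token for each edge.
These tokens are shown across groups.
Consider a scan read by a probe of an unmatched team.
Every pair with tokens near the reading endpoint has a token for this probe, so at least a $\beta^{-5}$ fraction of the near tokens are for this probe.
If there are any, then whp one of them is among the $\beta^{16}$ smallest, and then so is the smallest of them.
Thus every team learns its smallest edge.
The scans provide channels in both directions for an edge that is smallest at both ends, and a replay lets its two teams confirm it.
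A matched team has no pairs left, so it is never matched again.

To complete the induction, fix the lists after step~1.
For a set $\mathcal S$ of teams, let $X(\mathcal S)$ consist of the pairs that would be exposed if only the teams in $\mathcal S$ kept their lists.
All these pairs are eligible to become probes, and there are at most $2^m$ such sets.
When $\mathcal S$ is the set of teams left unmatched, $X(\mathcal S)$ contains no probe, by maximality.
By Lemma~\ref{lem:sample}, its weight is at most
\[
\frac{8m+\lambda}{\beta^4\eta}\le\frac{9M}{\beta}\le\frac M2 .
\]
After $\lambda$ stages the exposed weight is at most $mK2^{-\lambda}<1/|A|$, so no pair is exposed.
\end{proof}

\subsection{The coloring procedure}

We use the decomposition of Linial and Saks~\cite{LS}.
Given a graph with polynomially many vertices, their algorithm takes $\cO(\lambda^2)$ steps of message exchange between neighbors.
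Whp it partitions the vertices into at most $\lambda$ \emph{blocks} with the following property.
Any two vertices in the same connected component of the subgraph induced by a block are at distance $\cO(\lambda)$ in the whole graph.

Procedure $\textsc{Color}(m)$ is applied to at most $m$ teams that can hold meetings.
Let $K(m)$ be the number of colors it has available, as determined by the description below.
A team is \emph{unfinished} while it has an uncolored request.

If $m\le\beta^4$, the procedure makes $\lambda m$ trials, each with $k$ new colors.
In a trial, each team is active with probability $1/(2m)$.
An active team proposes a proper coloring of its uncolored requests, and the proposals are shown across teams.
A request keeps its color if no conflicting request proposed the same one.
Whp each team is the only active team in some trial, so all requests get colored.

If $m>\beta^4$, the procedure maintains a graph $\Gamma$ on the teams, which starts with no edges.
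It makes $I=9\lambda^2$ \emph{iterations}.
An iteration begins by decomposing into blocks the graph $\Gamma^{2I}$, in which teams are adjacent if their distance in $\Gamma$ is at most $2I$.
The blocks are processed one after another.
The unfinished teams of each component of the current block form a group.
Only uncolored requests take part, and weights are defined with respect to them, so each participating team has weight~$1$.
All endpoints keep attending meetings.
A block is processed as follows, with $K=K(2m/\beta)$:
\begin{enumerate}
\item
Each participating team is \emph{marked} with probability $1/\beta$.
The groups containing a marked team run $\textsc{Color}(2m/\beta)$, with each group acting as one team.
The result is a tentative coloring~$\psi$, and the pairs $(e,\psi(e))$ are called \emph{correct}.
\item
Let $\nu(e)$ be $w(e)$ times the fraction of marked teams in the group of~$e$.
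Each correct pair $(e,\psi(e))$ becomes a \emph{guide} with probability $\nu(e)/\beta$, and the guides are shown.
Every participating request $e$ lists the colors $c\in[K]$ such that $(e,c)$ conflicts with no guide.
\item
All the groups of the block run \textsc{Separate}.
\item
Each group finds a set of its requests of maximum weight that can be properly colored from the remaining lists.
It colors them permanently, using a copy of $[K]$ reserved for this block and iteration.
\end{enumerate}
The matchings found in step~3 are added to $\Gamma$ when the iteration ends.
After the last iteration, the unfinished teams run $\textsc{Color}(m/2)$ on their uncolored requests, with new colors.

\begin{lemma}
\label{lem:block}
Suppose that the recursive call in step~1 is correct whp.
Then whp the requests of unmatched teams that step~4 leaves uncolored have total weight at most $m/(8\lambda)$.
\end{lemma}

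\begin{proof}
The sum of all $\nu(e)$ is the number of marked teams, which is at most $2m/\beta$.
So the recursive call is legitimate, and there are at most $4m/\beta^2$ guides.

Every correct pair is listed after step~2, because $\psi$ is proper.
A listed pair conflicts with no guide.
By Lemma~\ref{lem:sample}, the correct pairs conflicting with it have total $\nu$-value at most $\lambda\beta$.
Decoys are listed pairs.
By Lemma~\ref{lem:separate}, the correct pairs that they delete have total $\nu$-value at most $2\lambda^2m/\beta^2$.

For a group $Q$ of $|Q|$ teams, let $u(Q)$ be the weight left uncolored in its unmatched teams.
Put $y(T)=u(Q)/|Q|\in[0,1]$ for each team $T$ of~$Q$.
A group with a marked team has the option of using its surviving correct pairs in step~4.
So its $u(Q)$ is at most the weight of its correct pairs deleted by decoys.
By the definition of $\nu$,
\begin{equation}
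\label{eq:marked}
\sum_{T\text{ marked}}y(T)\le 2\lambda^2m/\beta^2 .
\end{equation}

Now fix the groups and the random bits of \textsc{Separate}, all of which are independent of the marks.
Steps~3 and~4 use neither the marks nor~$\psi$, so the function $y$ is determined by the set of guides.
Each set of at most $4m/\beta^2$ pairs, taken as the guides, determines one such function.
This gives a family of at most $\exp(\lambda m/\beta^2)$ functions that does not depend on the marks.
Apply Lemma~\ref{lem:sample} to their sums over the marked teams.
Together with~\eqref{eq:marked}, it gives
\[
\frac1\beta\sum_Ty(T)\le\frac{4\lambda^2m}{\beta^2}+\frac{8\lambda m}{\beta^2}+\lambda
\]
for the actual function~$y$.
Hence $\sum_Qu(Q)=\sum_Ty(T)=\cO(\lambda^2m/\beta)\le m/(8\lambda)$.
\end{proof}

\begin{lemma}
\label{lem:color}
Suppose that at most $m$ teams have a meeting of $\tau$ rounds.
Whp $\textsc{Color}(m)$ properly colors all their requests with $k\beta^{\cO(1)}$ colors.
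It takes $(\tau+k)\beta^{\cO(1)}$ rounds, and the number of colors does not depend on~$\tau$.
\end{lemma}

\begin{proof}
We use induction on~$m$.
The permanent coloring is proper, because no pair is exposed in step~4.
We need to show that at most $m/2$ teams are unfinished after $I$ iterations.

Suppose otherwise.
Then each iteration has a block with more than $m/(2\lambda)$ unfinished teams.
By Lemma~\ref{lem:block}, at most $m/(4\lambda)$ of them stay unmatched and have more than half of their participating requests left uncolored.
Each of the others is matched, or has its number of uncolored requests at least halved.
This makes at least $Im/(4\lambda)>2\lambda m$ such events.
Halving happens at most $\log|A|+1\le\lambda$ times per team.
To reach a contradiction, it suffices to show that teams are matched at most $\lambda m$ times in total.

Give each team a probability distribution on teams, initially concentrated on itself.
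Blocks are disjoint, so the edges added in one iteration form a matching.
For each of these edges, replace the distributions at both ends by their average.
The support of a team's distribution stays within distance $I$ of the team in~$\Gamma$.
The ends of a new edge lie in different groups of one block, so their distance was greater than $2I$, and their supports were disjoint.
Averaging therefore raises the sum of their two entropies by two bits.
The total entropy never exceeds $m\log m\le\lambda m$, which gives the required bound.

The number of colors satisfies $K(m)\le\lambda\beta^4k$ in the base case, and
\[
K(m)\le I\lambda\, K(2m/\beta)+K(m/2)
\]
otherwise.
By~\eqref{eq:calls}, all the numbers $K(m)$ are bounded by some $K^*=k\beta^{\cO(1)}$.

It remains to bound the time.
One step of message exchange in $\Gamma$ is simulated by meetings of teams and a replay of the scans made by \textsc{Separate} in the current call.
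Only these scans are replayed, and not the meetings or recursive calls between them.
The decomposition takes $\lambda^{\cO(1)}$ such steps, and so does flooding a group.
Hence groups have a meeting of $\lambda^{\cO(1)}(\tau+K^*\beta^{17})$ rounds.
Every meeting in the recursion thus takes $\lambda^{\cO(d)}(\tau+K^*\beta^{17})$ rounds.
There are $\beta^{\cO(1)}$ calls, and each makes $\beta^{\cO(1)}$ scans and meetings of its own.
\end{proof}

\section{Link Scheduling}
\label{sec:connect}

We now turn to requests that are known only to their senders.
A request $e$ makes an \emph{attempt} when $s(e)$ transmits its description, addressed to $r(e)$.
If several requests of one node want to make an attempt in the same round, then the node picks one of them.
A request is \emph{connected} once its attempt has been acknowledged.
Replaying the two rounds lets its endpoints talk, and lets the sender deliver the packet.

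\subsection{Sifting lists}

Let $B$ be a set of at most $m$ requests, with lists $\Lambda(e)\subseteq[K]$ known to their senders.
A request $f$ \emph{contends} for $(v,c)$ if $s(f)\in N[v]$ and $c\in\Lambda(f)$.
The \emph{contention} of $(v,c)$ in $B$ is the number of requests of $B$ that contend for it.
A request \emph{advertises} by placing at its sender, in each of its listed colors, a token that carries its description and list and is addressed to its receiver.
When all of $B$ advertises, the nodes obtain estimates of all contentions.

A sender would like to delete the colors that have high contention at its receiver.
It cannot ask the receiver, because the two are not connected yet.
Procedure $\textsc{Sift}(B,\Delta)$ brings the sender this information by way of a sparse sample of requests.
Here $1\le\Delta\le m$, and we put $q=\beta^5/\Delta$ and $p=\beta^{10}/\Delta$.

\medskip
\noindent\emph{Phase~1}: requests with long lists make attempts.
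\begin{enumerate}
\item
The colors are swept $\lambda\beta^{12}$ times, with one round and its acknowledgment round per color.
Each $e\in B$ with $|\Lambda(e)|\ge\Delta/\beta^{12}$ makes an attempt with probability $1/(2\Delta)$ in each round of a listed color.
\item
These requests leave $B$.
If $\Delta\le\beta^{12}$, then the call ends.
\end{enumerate}

\noindent\emph{Phase~2}: the other requests look for homes.
\begin{enumerate}
\item
Contention in $B$ is estimated, and $(v,c)$ is \emph{open} if its estimate is at most $2\Delta$.
\item
Each request in $B$ becomes a \emph{hub} with probability $q$, and the hubs advertise.
The receiver of a hub $g$ then places a token in each color $c\in\Lambda(g)$ for which $(r(g),c)$ is open.
\item
If the sender of $e\in B$ finds such a token in a color of $\Lambda(e)$, then it picks one.
Its hub becomes the \emph{home} $h(e)$, and its color the \emph{home color} of~$e$.
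Requests with homes form $B_1$, and the others form $B_0$.
\end{enumerate}

\noindent\emph{Phase~3}: lists in $B_1$ are thinned, by $\lambda$ repetitions of the following steps.
\begin{enumerate}
\item
Contention in $B_1$ is estimated.
An open $(v,c)$ is \emph{busy} if all its estimates so far in Phase~3 exceeded $\Delta/\beta$.
Let $F(e)$ be the set of $c\in\Lambda(e)$ for which $(r(e),c)$ is busy.
\item
Each request in $B_1$ becomes a \emph{relay} with probability~$p$.
Relays advertise in their listed colors and their home colors.
The receiver of a relay $e$ with $F(e)\ne\emptyset$ places a token, called a \emph{query}, in a uniformly random color from $F(e)$.
\item
A request $f$ is \emph{dropped} from $B_1$ if more than $\beta^{15}$ queries in one of its listed colors are near $s(f)$.
\item
Each remaining request in $B_1$ becomes a \emph{witness} with probability $q$, and the witnesses advertise.
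The scans of Phase~2 and of this repetition are replayed $3\lambda+1$ times, with every node forwarding all the current witnesses that it knows, together with their lists.
\item
Each $e\in B_1$ deletes every color listed by a witness that hits $e$ and is known to $s(e)$.
\end{enumerate}
Finally, $\textsc{Sift}(B_0,\Delta/\beta)$ and $\textsc{Sift}(B_1,\Delta/\beta)$ are executed one after the other.

\medskip
The execution of $\textsc{Sift}(B,m)$ consists of at most $2^{1+\log m/\log\beta}\le\beta$ calls, so it takes $K\beta^{\cO(1)}$ rounds.
In the next lemma, $W$ and $\psi$ are not known to the procedure.

\begin{lemma}
\label{lem:sift}
Let $W\subseteq B$, and let a color $\psi(e)\in\Lambda(e)$ be fixed for each $e\in W$.
Suppose that, for all $f\in B$ and $c\in\Lambda(f)$, the request $f$ hits at most $\beta^2$ requests $e\in W$ with $\psi(e)=c$.
Then whp $\textsc{Sift}(B,m)$ connects all but at most $m/\beta^2$ requests of~$W$.
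If $m\le\beta^{12}$, then whp it connects every request with a nonempty list.
\end{lemma}

\begin{proof}
Consider a call with parameters $B$ and $\Delta$.
Say that $e\in B$ is \emph{light} if, at the start of the call, $(r(e),c)$ has contention at most $\Delta$ for every $c\in\Lambda(e)$.
Say that $e\in W\cap B$ is \emph{good} if it is light and still lists $\psi(e)$.
In the first call, all requests are light and all of $W$ is good.

A light request that takes part in Phase~1 has at least $\lambda\Delta$ rounds available.
In each of them, it is the only contender at its receiver to make an attempt with probability at least $1/(4\Delta)$.
So whp it gets connected.
When $\Delta\le\beta^{12}$, every request with a nonempty list takes part.
This proves the last claim, and shows that the calls ending after Phase~1 connect all their good requests.

Now let $\Delta>\beta^{12}$.
We show that all but $m/\beta^3$ good requests are either connected or good in one of the two recursive calls.
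This suffices, as there are at most $\beta$ calls.
Note that $(r(e),c)$ is open whenever $e$ is light and $c\in\Lambda(e)$.

Fix an open $(v,c)$.
In any advertisement by hubs, relays or witnesses, the tokens of color $c$ near $v$ come from among the at most $2\Delta$ requests that contended for $(v,c)$ at the start of Phase~2.
Each of them is sampled with probability at most $p$, so there are at most $4\beta^{10}$ such tokens, and $v$ learns them all.
In particular, the receivers of hubs and relays know what they need to place their tokens.

\smallskip
\emph{Requests without homes.}
Let $J(e)$ be the set of requests that contend for some open $(r(e),c)$ with $c\in\Lambda(e)$, at the start of Phase~2.
If $f\in B_0$, then no hub $g$ has $f\in J(g)$.
By Lemma~\ref{lem:sample}, such an $f$ lies in at most $\lambda/q$ of the sets $J(e)$.
Hence $\sum_e|J(e)\cap B_0|\le\lambda m/q$, and at most $\lambda m/\beta^4$ requests $e$ have $|J(e)\cap B_0|>\Delta/\beta$.
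Every other good request of $B_0$ is good in the call on~$B_0$.

\smallskip
We next bound three kinds of loss in one repetition of Phase~3.

\smallskip
\emph{Dropped requests.}
There are at most $2pm$ queries.
Each is placed at an open $(v,c)$, which has at most $2\Delta$ contenders.
So at most $4pm\Delta/\beta^{15}=4m/\beta^5$ requests are dropped.

\smallskip
\emph{Deletions of $\psi(e)$.}
There are at most $2qm$ witnesses.
By Phase~1, each lists fewer than $\Delta/\beta^{12}$ colors.
By the hypothesis, each of these colors makes at most $\beta^2$ requests $e\in W$ delete $\psi(e)$.
So at most $2m/\beta^5$ requests do this.

\smallskip
\emph{Busy colors that are overlooked.}
Define a bipartite graph $R$ between hubs and witnesses.
It joins $h(e)$ to $f$ whenever $e$ is a relay, $f$ hits $e$, and $f$ lists the color of the query of~$e$.
Such an edge is realized by channels in both directions along the route
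\[
r(h(e))\ \longleftrightarrow\ s(e)\ \longleftrightarrow\ r(e)\ \longleftrightarrow\ s(f).
\]
Indeed, $s(e)$ heard its home in Phase~2, and the home heard the relay's advertisement in the home color.
The relay's advertisement in the color of its query was heard and acknowledged by $r(e)$.
In the same color, $r(e)$ heard the advertisement of $f$, and $s(f)$ heard the query because $f$ was not dropped.
Consequently, after step~4, the sender of each $e\in B_1$ knows all the witnesses within distance $\lambda$ of $h(e)$ in~$R$.

Imagine that the coins for becoming a witness are tossed for all of $B_1$ before step~2, and fix them.
Call the winners \emph{candidates}, so the witnesses are the candidates that are not dropped.
Let $N\le4qm$ be the number of hubs plus the number of candidates.
Every graph on $N$ vertices has a subgraph with at most $3N$ edges in which the ends of each original edge are within distance $2\lceil\log N\rceil\le\lambda$, see~\cite{ADDJS}.
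We call such a subgraph a \emph{spanner}.

Take any set $X$ of candidates and any graph $R'$ with at most $3N$ edges on the hubs and candidates.
There are at most $\exp(\lambda N)$ such choices.
Say that $c\in F(e)$ is \emph{overlooked} if some $f\in X$ lists~$c$, hits~$e$, and has distance greater than $\lambda$ from $h(e)$ in~$R'$.
Let $\theta(e)$ be the fraction of $F(e)$ that is overlooked, or $0$ if $F(e)$ is empty.
The number of relays whose query has an overlooked color is a random sum with expectation $p\sum_e\theta(e)$.
This sum is zero when $X$ is the set of witnesses and $R'$ is a spanner of~$R$.
For this choice, Lemma~\ref{lem:sample} gives
\[
\sum_e\theta(e)\le\frac{8\lambda N+\lambda}{p}\le\frac{33\lambda m}{\beta^5}.
\]
So at most $66\lambda m/\beta^5$ requests have $\theta(e)>1/2$, and we count these as lost.

\smallskip
Consider a request $e$ that is not dropped, and a color $c\in F(e)$ that is not overlooked.
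If some witness lists $c$ and hits $e$, then $s(e)$ knows this witness and deletes~$c$.
Suppose that there is no such witness.
The coins for witnesses are independent of the drops, so Lemma~\ref{lem:sample} shows that the contention of $(r(e),c)$ after step~3 is at most $1+\lambda/q\le\Delta/(2\beta)$.
Then $(r(e),c)$ is not busy in the next repetition.
In both cases $c$ leaves $F(e)$.

Thus, for a good request $e\in B_1$ that is never lost, $|F(e)|$ is at least halved in every repetition.
Since $K<2^{\lambda-1}$, the set $F(e)$ is empty in the last one.
All the listed colors of $e$ are open at $r(e)$, so each has had an estimate of at most $\Delta/\beta$.
Contention never increases, and therefore $e$ is good in the call on~$B_1$.
The total number of exceptions is at most
\[
\frac{\lambda m}{\beta^4}+\lambda\cdot\frac{(4+2+66\lambda)m}{\beta^5}\le\frac m{\beta^3},
\]
as required.
\end{proof}

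\subsection{Connecting all requests}

Let $K=k\beta^{\cO(1)}$ be the bound on the number of colors from Lemma~\ref{lem:color}.
Procedure $\textsc{Connect}(B,m)$ is applied to a set $B$ of at most $m$ requests.
If $m\le\beta^{12}$, then it gives every request the list $\{1\}$ and runs $\textsc{Sift}(B,m)$.
Otherwise it performs these steps:
\begin{enumerate}
\item
Each request of $B$ joins a sample $W$ with probability $1/\beta$.
Run $\textsc{Connect}(W,2m/\beta)$.
\item
Each request of $W$ forms a team of its own, which meets over the channels just obtained.
Run $\textsc{Color}(2m/\beta)$ to get a coloring $\psi\colon W\to[K]$.
\item
Each request of $W$ joins a set $U$ with probability $1/\beta$.
The receiver of each $g\in U$ places a token of color $\psi(g)$.
Each $f\in B$ lists the colors $c$ such that $f$ hits no $g\in U$ with $\psi(g)=c$, which its sender reads from the scan.
\item
Run $\textsc{Sift}(B,m)$.
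Let $B'$ be the set of requests that this step does not connect, regardless of what happened in step~1.
Run $\textsc{Connect}(B',m/2)$.
\end{enumerate}

\begin{lemma}
\label{lem:connect}
Procedure $\textsc{Connect}(B,m)$ takes $k\beta^{\cO(1)}$ rounds, and whp it connects all of~$B$.
\end{lemma}

\begin{proof}
We use induction on $m$, with the base case given by Lemma~\ref{lem:sift}.
Whp $|W|\le2m/\beta$ and $|U|\le2m/\beta^2$, and $\psi$ is proper.
So each $e\in W$ lists $\psi(e)$.
If $f$ lists $c$, then $U$ misses the set of those $e\in W$ that have color $c$ and are hit by~$f$.
By Lemma~\ref{lem:sample}, this set has at most $\lambda\beta\le\beta^2$ elements.
Lemma~\ref{lem:sift} therefore gives $|B'\cap W|\le m/\beta^2$ whp.

Now condition only on $U$ and on the random bits of \textsc{Sift} in step~4.
The requests of $B\setminus U$ then belong to $W$ independently, each with probability
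\[
\frac{1/\beta-1/\beta^2}{1-1/\beta^2}=\frac1{\beta+1}.
\]
Each map $\varphi\colon U\to[K]$, used in step~3 in place of $\psi$, determines the lists.
It thereby determines the set $X_\varphi\subseteq B\setminus U$ of requests outside $U$ that \textsc{Sift} would leave unconnected.
Apply Lemma~\ref{lem:sample} to the $K^{|U|}$ sums $|X_\varphi\cap W|$, and then take $\varphi$ to be the restriction of $\psi$ to~$U$.
We obtain
\[
|B'|\le|U|+(\beta+1)\Bigl(\frac{2m}{\beta^2}+8|U|\ln K+\lambda\Bigr)=\cO(\lambda m/\beta)\le m/2 .
\]
So the last recursive call is legitimate, and it connects the remaining requests.

All of $B$ is connected by the at most $\lambda$ executions of \textsc{Sift} in the chain of calls with parameters $m,m/2,m/4,\ldots$
Replaying just these executions is a meeting of one-request teams.
Hence every meeting supplied to \textsc{Color} in step~2 has length $K\beta^{\cO(1)}$, with an exponent that does not depend on the depth of the recursion.
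By Lemma~\ref{lem:color}, a call of \textsc{Connect} takes $k\beta^{\cO(1)}$ rounds, apart from its recursive calls of \textsc{Connect}.
The time bound follows from~\eqref{eq:calls}.
\end{proof}

Let $\textsc{Deliver}(k)$ run $\textsc{Connect}(A,m)$, where $m$ is the least power of~$2$ that is at least $nk$, and then replay this execution.
During the replay, each connected request sends its packet in the round of its first acknowledged attempt.
The procedure keeps to its timetable and loses no packet, even if $\chi(A)>k$ or a random step fails.

For large optima we use a deterministic procedure \textsc{Gather}.
It makes $n$ round-robin sweeps through the nodes, after which all nodes know~$A$.
They compute the same optimal coloring and follow it.
This takes $n^2+\chi(A)$ rounds.

\begin{theorem}
\label{thm:static}
Suppose that nodes know $n$ and their neighbors, and that control messages and local computation are unrestricted.
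For each constant $a>0$, there are $\gamma=2^{\cO(\sqrt{\log n\log\log n})}$ and a randomized distributed algorithm with the following property.
In every radio network of $n$ nodes, it delivers any set $A$ of requests within $\gamma\,\chi(A)$ rounds with probability at least $1-n^{-a}$.
The algorithm does not need to know $\chi(A)$.
\end{theorem}

\begin{proof}
Run $\textsc{Deliver}(k)$ on the undelivered requests for the successive powers of two $k\le4n^2$, and then run \textsc{Gather}.
If $\chi(A)\le n^2$, then Lemma~\ref{lem:connect} applies to the first $k\ge\chi(A)$, and the running times up to this point add up to $\chi(A)\beta^{\cO(1)}$.
Otherwise the whole algorithm takes $n^2\beta^{\cO(1)}+\chi(A)$ rounds, which is again $\chi(A)\beta^{\cO(1)}$.
Choose $C$ large enough in terms of~$a$.
For the bounded values of $n$ excluded in Section~\ref{sec:tools}, use \textsc{Gather} alone.
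\end{proof}

\section{Dynamic Routing}

We call our routing algorithm \textsc{All-Scales}.
It assigns the rounds cyclically to $\cO(\log n)$ \emph{threads}.
One thread runs \textsc{Gather}, and for each power of two $k\le4n^2$ one thread runs $\textsc{Deliver}(k)$.
A thread repeats its procedure forever, and one run is called a \emph{window}.
The requests of a window are the next links of all the packets that are queued when it starts.
If another thread forwards a packet first, then the request stays in the window but carries no packet.

\begin{theorem}
\label{thm:dynamic}
Under the assumptions of Theorem~\ref{thm:static}, for each constant $a>0$ there is an integer $\gamma=2^{\cO(\sqrt{\log n\log\log n})}$ with the following property.
Let \textsc{All-Scales} run in a network of $n$ nodes against an unknown adversary of conflict type $(\rho,b,L)$, where $\rho L\le1/\gamma$.
\begin{enumerate}
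\item
Every execution is stable and has packet latency at most $\gamma L(n^2+b)$.
\item
For each round $t$, with probability at least $1-n^{-a}$, all the packets injected in round $t$ have latency at most $\gamma bL$.
\end{enumerate}
\end{theorem}

\begin{proof}
Paths are simple, so we may assume that $L\le n$.
Choose an integer $\delta=\beta^{\cO(1)}$ such that the following hold, with the rounds of all threads counted.
A window of $\textsc{Deliver}(k)$ lasts at most $\delta k/4$ rounds.
A window of \textsc{Gather} whose requests have chromatic number at most $x$, where $x\ge n^2$, lasts at most $\delta x/2$ rounds.
Let $\gamma=8\delta$.

Let $\chi_t$ be the chromatic number of the next links of the packets queued in round~$t$.
Suppose that $x\ge4b$ and that all these packets have age at most $\delta Lx+1$.
The adversary's type then gives
\begin{equation}
\label{eq:contract}
\chi_t\le\rho(\delta Lx+2)+b\le x/4+b\le x/2 .
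\end{equation}

Put $x_0=\max\{n^2,4b\}$.
We show by induction on $t$ that $\chi_t\le x_0$.
If this holds before round $t$, then all the windows of \textsc{Gather} started so far last at most $\delta x_0/2$ rounds.
A packet is forwarded by the end of the first such window that starts after its arrival at a node.
So no packet has waited more than $\delta x_0$ rounds for one hop, and~\eqref{eq:contract} applies with $x=x_0$.
It follows that packet latency is at most $\delta Lx_0$.
Packets queued at one node conflict, so each queue holds at most $x_0$ packets.
This proves the first claim.
It also proves the second claim if $4b\ge n^2$, or if $n$ is bounded and $\gamma$ is enlarged by a constant factor.

Let $n$ be large and $4b<n^2$.
Fix $t$ and consider the interval $[t-n^4,t+n^4]$, treating the queues as empty before the execution starts.
Each window uses fresh random bits on a set of requests fixed at its start.
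By Lemma~\ref{lem:connect} and the union bound, whp every window of every $\textsc{Deliver}(k)$ that starts in the interval with chromatic number at most $k$ serves all its requests.
Assume that this is so.

Suppose that $4b\le x\le n^2$ and that the chromatic number is at most $x$ from a round $t_0$ of the interval until its end.
The thread with $x\le k<2x$ then ensures that every queued packet advances at least once in every $\delta x$ rounds.
From round $t_0+\delta Lx$ on, the ages are thus at most $\delta Lx+1$, and by~\eqref{eq:contract} the chromatic number is at most $x/2$.

Start with $x=n^2$ at the beginning of the interval and repeat this argument.
The bound falls below $4b$ within $3\delta Ln^2\le n^4$ rounds, that is, by round~$t$.
From then until the end of the interval, every packet advances at least once in every $4\delta b$ rounds.
The packets injected in round $t$ are therefore delivered within $4\delta bL\le\gamma bL$ rounds.
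\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:static}, let $\gamma$ be as in Theorem~\ref{thm:dynamic}.
Consider traffic on paths of at most $L$ links.
Suppose that some offline schedule, which transmits only in rounds divisible by $\gamma L$, serves it with packet latency at most~$\ell$.
Then \textsc{All-Scales} is stable on this traffic, and it delivers each packet within $\ell+\gamma L$ rounds with probability at least $1-n^{-a}$.
\end{corollary}

\begin{proof}
The offline schedule serves all the links of the tours injected in an interval of $t$ rounds in at most $(t+\ell)/(\gamma L)+1$ rounds of transmission.
These rounds define a proper coloring of the links.
So the traffic has conflict type $\bigl(\frac1{\gamma L},\,\frac{\ell}{\gamma L}+1,\,L\bigr)$, and Theorem~\ref{thm:dynamic} applies.
\end{proof}

\section{Conclusion}

When nodes know their neighbors and are unrestricted in computation and message length, the lack of a central planner costs only a factor $n^{o(1)}$ in link scheduling, in every radio network.
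For dynamic routing the factor is $L\cdot n^{o(1)}$.

Superpolynomial local computation cannot be avoided unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
Given a connected graph, create a request from $x$ to a new node $x'$ for each vertex $x$, and join $x$ to $y'$ and $y$ to $x'$ for each edge~$xy$.
The conflict graph of these requests is the given graph.
Simulating polynomial-time nodes would thus approximate its chromatic number within a factor $n^{o(1)}$, which is NP-hard~\cite{Zuc}.

We do not prove that the factor $2^{\cO(\sqrt{\log n\log\log n})}$ is best possible, and it may be that a polylogarithmic one suffices.
It also remains open whether a factor $n^{o(1)}$ can be achieved with short messages, without randomness, or without the knowledge of neighbors.

\begin{thebibliography}{99}
\small

\bibitem{ADDJS}
I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares.
On sparse spanners of weighted graphs.
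\emph{Discrete \& Computational Geometry}, 9, 1993.

\bibitem{AAFLLK}
M.~Andrews, B.~Awerbuch, A.~Fern\'andez, T.~Leighton, Z.~Liu, and J.~Kleinberg.
Universal-stability results and performance bounds for greedy contention-resolution protocols.
\emph{Journal of the ACM}, 48(1), 2001.

\bibitem{ASY}
S.~Assadi, J.~Sundaresan, and H.~Yazdanyar.
Coloring graphs with few colors in the streaming model.
arXiv:2510.18177, 2025.

\bibitem{BGI}
R.~Bar-Yehuda, O.~Goldreich, and A.~Itai.
On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization.
\emph{Journal of Computer and System Sciences}, 45(1), 1992.

\bibitem{BII}
R.~Bar-Yehuda, A.~Israeli, and A.~Itai.
Multiple communication in multihop radio networks.
\emph{SIAM Journal on Computing}, 22(4), 1993.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor.
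\emph{Information Processing Letters}, 24(6), 1987.

\bibitem{BKRSW}
A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson.
Adversarial queuing theory.
\emph{Journal of the ACM}, 48(1), 2001.

\bibitem{CCGJK}
B.~S. Chlebus, V.~Cholvi, P.~Garncarek, T.~Jurdzi\'nski, and D.~R. Kowalski.
Routing in wireless networks with interferences.
\emph{IEEE Communications Letters}, 21(9):2105--2108, 2017. Also arXiv:1808.02144.

\bibitem{CGJK}
V.~Cholvi, P.~Garncarek, T.~Jurdzi\'nski, and D.~R. Kowalski.
Stable routing scheduling algorithms in multi-hop wireless networks.
\emph{Theoretical Computer Science}, 921:20--35, 2022.

\bibitem{GGR}
O.~Goldreich, S.~Goldwasser, and D.~Ron.
Property testing and its connection to learning and approximation.
\emph{Journal of the ACM}, 45(4), 1998.

\bibitem{GLS}
A.~Gupta, X.~Lin, and R.~Srikant.
Low-complexity distributed scheduling algorithms for wireless networks.
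\emph{IEEE/ACM Transactions on Networking}, 17(6), 2009.

\bibitem{Hae}
B.~Haeupler.
Simple, fast and deterministic gossip and rumor spreading.
\emph{Journal of the ACM}, 62(6), 2015.

\bibitem{HHT}
B.~Haeupler, D.~E. Hershkowitz, and Z.~Tan.
Parallel greedy spanners.
arXiv:2304.08892, 2023.

\bibitem{HM}
M.~M. Halld\'orsson and P.~Mitra.
Nearly optimal bounds for distributed wireless scheduling in the SINR model.
In \emph{Proceedings of ICALP}, 2011.

\bibitem{Karn}
P.~Karn.
MACA: A new channel access method for packet radio.
In \emph{Proceedings of the ARRL/CRRL Amateur Radio Computer Networking Conference}, 1990.

\bibitem{Kes}
T.~Kesselheim.
Dynamic packet scheduling in wireless networks.
In \emph{Proceedings of PODC}, 2012.

\bibitem{KV}
T.~Kesselheim and B.~V\"ocking.
Distributed contention resolution in wireless networks.
In \emph{Proceedings of DISC}, 2010.

\bibitem{KKOV}
R.~Khandekar, S.~Khot, L.~Orecchia, and N.~K. Vishnoi.
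On a cut-matching game for the sparsest cut problem.
Technical report, University of California, Berkeley, 2007.

\bibitem{KW}
D.~J. Kleitman and K.~J. Winston.
On the number of graphs without 4-cycles.
\emph{Discrete Mathematics}, 41(2), 1982.

\bibitem{LMSV}
S.~Lattanzi, B.~Moseley, S.~Suri, and S.~Vassilvitskii.
Filtering: A method for solving graph problems in MapReduce.
In \emph{Proceedings of SPAA}, 2011.

\bibitem{LS}
N.~Linial and M.~Saks.
Low diameter graph decompositions.
\emph{Combinatorica}, 13(4), 1993.

\bibitem{Luby}
M.~Luby.
A simple parallel algorithm for the maximal independent set problem.
\emph{SIAM Journal on Computing}, 15(4), 1986.

\bibitem{MSZ}
E.~Modiano, D.~Shah, and G.~Zussman.
Maximizing throughput in wireless networks via gossiping.
In \emph{Proceedings of SIGMETRICS}, 2006.

\bibitem{SBS}
S.~Sanghavi, L.~Bui, and R.~Srikant.
Distributed link scheduling with constant overhead.
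In \emph{Proceedings of SIGMETRICS}, 2007.

\bibitem{TE}
L.~Tassiulas and A.~Ephremides.
Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks.
\emph{IEEE Transactions on Automatic Control}, 37(12), 1992.

\bibitem{YY}
H.~Yoneda and M.~Yoneda.
Online graph coloring with random arrivals.
arXiv:2610.23824, 2026.

\bibitem{Zuc}
D.~Zuckerman.
Linear degree extractors and the inapproximability of max clique and chromatic number.
\emph{Theory of Computing}, 3, 2007.

\end{thebibliography}

\end{document}
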